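\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

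\begin{center}
{\Large The optimal uniform $W_\infty$ quantisation rate on compact metric spaces}\\[0.8em]
{\normalsize Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Steinerberger asked how well all the prefixes of one sequence can approximate Lebesgue measure on the cube in Wasserstein distance. We solve the $W_\infty$ version of this problem, up to absolute constants, for every fully supported probability measure $\mu$ on every compact metric space. Let $R_N$ be the infimum of the radii $r$ such that all balls of radius $r$ have mass at least $1/N$ and
\[
\frac1N\sum_{n=1}^N\E\min_{1\le i\le n}\rho(\xi_0,\xi_i)\le 2\int\diam_\rho B(x,r)\,\mathrm d\mu(x)
\]
for every bounded Borel pseudometric $\rho$, where the $\xi_i$ are independent with law $\mu$. We prove that the empirical measures of a single sequence satisfy $W_\infty(\mu_N,\mu)\le CR_{\lceil N/C\rceil}$ for all $N$, and that every sequence has $W_\infty(\mu_n,\mu)\ge R_{CN}/C$ for some $n\in[N,3N]$. The constant $C$ is absolute. The theorem contains both Schmidt's logarithmic lower bound on the interval and the rate $N^{-1/d}$ obtained by Gw\'o\'zd\'z on cubes of dimension $d\ge2$. It gives the rate $N^{-1/\gamma}$ on compact Ahlfors $\gamma$-regular spaces with a $p$-Poincar\'e inequality for some $p<\gamma$. It also shows that, in every dimension, a logarithm must be lost for Lebesgue measure on some connected Ahlfors regular sets. The upper bound uses the solution of the Kadison--Singer problem, and the lower bound uses Riesz products.
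\end{abstract}

\medskip
\noindent\textbf{2020 Mathematics Subject Classification.} 49Q22, 11K38, 30L99.\\
\textbf{Keywords.} Wasserstein distance, irregularities of distribution, quantisation, metric measure spaces, Kadison--Singer problem.

\section{Introduction}

\subsection{Steinerberger's problem on a metric space}
Throughout, $(X,\dist)$ is a compact metric space with at least two points, and $\mu$ is a Borel probability measure with support $X$. Balls are open. For a sequence $(x_n)\subset X$, put
\[
\mu_N:=\frac1N\sum_{n=1}^N\delta_{x_n},\qquad
W_\infty(\mu_N,\mu):=\inf_{\pi}\operatorname*{ess\,sup}_{(x,y)\sim\pi}\dist(x,y),
\]
where $\pi$ ranges over the couplings of $\mu_N$ and $\mu$.

For Lebesgue measure on $[0,1]^d$, Steinerberger \cite[Problem 47]{Steinerberger} asked whether one sequence can have Wasserstein error $O(N^{-1/d})$ at every $N$. Gw\'o\'zd\'z \cite{Gwozdz} proved that a digital sequence achieves this in $W_\infty$ when $d\ge2$. When $d=1$, the distance $W_\infty$ is the star discrepancy, and Schmidt's theorem \cite{Schmidt} forces the loss of a factor $\log N$.

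These two results leave open what causes the loss. We therefore ask, for an arbitrary pair $(X,\mu)$, which rates can be attained by all the prefixes of one sequence. The answer is not determined by a dimension. It is given by a comparison of two elementary averages, which has to be made in every pseudometric on $X$.

All pseudometrics are assumed to be bounded and Borel. Let $\xi_0,\xi_1,\dots$ be independent with law $\mu$. For a pseudometric $\rho$, define
\[
e_n(\rho):=\E\min_{1\le i\le n}\rho(\xi_0,\xi_i),\qquad
\omega_r(\rho):=\int_X\diam_\rho B(x,r)\,\mathrm d\mu(x).
\]
Here $B(x,r)$ is the ball of the original metric, and the integrand is lower semicontinuous. The number $e_n(\rho)$ is a random quantisation error. The sum $e_1(\rho)+\dots+e_N(\rho)$ is the expected $\rho$-length of the online nearest-neighbour tree on $\xi_0,\dots,\xi_N$ (see \cite{Steele}).

\begin{definition}[Critical radius]\label{def:R}
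A pair $(r,N)\in(0,\infty)\times\N$ is \emph{admissible} if
\begin{align}
\mu(B(x,r))&\ge\frac1N&&\text{for every }x\in X,\label{eq:A1}\\
\frac1N\sum_{n=1}^Ne_n(\rho)&\le2\,\omega_r(\rho)&&\text{for every pseudometric }\rho.\label{eq:A2}
\end{align}
We set $R_N:=\inf\{r:(r,N)\text{ is admissible}\}$.
\end{definition}

\noindent Admissibility is preserved when $r$ or $N$ increases, and it holds for $r>\diam X$. Thus $R_N$ is finite and non-increasing.

\subsection{Main results}

\begin{theorem}[The optimal prefix rate]\label{thm:main}
There is an absolute constant $C\in\N$ such that the following statements hold for every $(X,\mu)$.
\begin{enumerate}
\item[(a)] There is a sequence $(x_n)\subset X$ with
\[
W_\infty(\mu_N,\mu)\le C\,R_{\lceil N/C\rceil}\qquad(N\in\N).
\]
\item[(b)] Every sequence $(x_n)\subset X$ satisfies
\[
\max_{N\le n\le3N}W_\infty(\mu_n,\mu)\ge C^{-1}R_{CN}\qquad(N\in\N).
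\]
\end{enumerate}
\end{theorem}

\noindent No doubling or regularity assumption is made, and $\mu$ may have atoms.

\begin{corollary}[Attainable rates]\label{cor:rates}
Let $\varphi:\N\to(0,\infty)$ be non-increasing, with $\inf_N\varphi(2N)/\varphi(N)>0$. A sequence with $W_\infty(\mu_N,\mu)=O(\varphi(N))$ exists if and only if $R_N=O(\varphi(N))$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main}, noting that a change of $N$ by a bounded factor changes $\varphi(N)$ by a bounded factor.
\end{proof}

On $[0,1]$, the usual metric has $e_n\simeq1/n$ and $\omega_r\le2r$. Hence $R_N\gtrsim(\log N)/N$, and (b) gives Schmidt's theorem. The next two corollaries, proved in Appendix \ref{app}, apply the criterion in higher dimensions. Recall that $\mu$ is \emph{Ahlfors $\gamma$-regular} if $\mu(B(x,r))$ is comparable to $r^\gamma$, uniformly for $x\in X$ and $0<r\le\diam X$.

\begin{corollary}[No loss under a Poincar\'e inequality]\label{cor:poincare}
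Let $\mu$ be Ahlfors $\gamma$-regular and let $1\le p<\gamma$. Assume that, for some $\lambda\ge1$, all Lipschitz functions $u$ and all balls,
\begin{equation}\label{eq:PI}
\int_{B(x,t)}|u-u_{B(x,t)}|^p\,\mathrm d\mu\le\lambda\,t^p\int_{B(x,\lambda t)}(\Lip u)^p\,\mathrm d\mu,
\end{equation}
where $u_B$ is the mean of $u$ on $B$ and $\Lip u$ is the pointwise Lipschitz constant. Then some sequence satisfies $W_\infty(\mu_N,\mu)=O(N^{-1/\gamma})$.
\end{corollary}

\noindent This covers compact connected Riemannian manifolds and closures of bounded Lipschitz domains of dimension at least two, with any measurable density bounded above and away from zero. By \cite{KeithZhong,HajlaszKoskela}, it covers all compact Ahlfors $\gamma$-regular spaces with $\gamma>1$ that support a $\gamma$-Poincar\'e inequality.

\begin{corollary}[The logarithmic loss in every dimension]\label{cor:log}
\leavevmode
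\begin{enumerate}
\item[(i)] Let $X$ be connected, and assume that $\mu(B(x,r))\ge cr^\gamma$ for all $x\in X$ and $r\le\diam X$, where $c,\gamma>0$. Then some sequence satisfies $W_\infty(\mu_N,\mu)=O\bigl((\log N/N)^{1/\gamma}\bigr)$.
\item[(ii)] For every $d\ge2$, there are $c_d>0$ and a compact connected set $X\subset\R^d$, whose normalised Lebesgue measure $\mu$ is Ahlfors $d$-regular, such that every sequence in $X$ satisfies
\[
\max_{N\le n\le3N}W_\infty(\mu_n,\mu)\ge c_d\Bigl(\frac{\log N}N\Bigr)^{1/d}\qquad(N\in\N).
\]
\end{enumerate}
\end{corollary}

\noindent In (ii), point sets chosen separately for each $N$ attain $O(N^{-1/d})$, by the partition theorem of Gigante--Leopardi \cite{GiganteLeopardi}. The logarithm is therefore the price of using a single sequence.

\begin{remark}[Scope]
If $\mu$ has no atoms, then (a) yields transport partitions as in \cite{Gwozdz}. Indeed, if $W_\infty(\mu_N,\mu)<r$, divide each atom of the algebra generated by the balls $B(x_n,r)$ in the proportions given by a coupling. This produces disjoint sets $A_n\subset B(x_n,r)$ of mass $1/N$. The upper bounds also hold for $W_p$ with $p<\infty$, but we do not characterise the optimal rate for finite $p$. Our sequence is not explicit, and the constant $C$ is large.
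\end{remark}

\subsection{Related work}
The closest result is \cite{Gwozdz}, which gives an explicit sequence and the constant $6\sqrt d$ on the cube. Graham \cite{Graham} proved sharp lower bounds for $W_p$ on the circle. On tori of dimension $d\ge2$, Brown--Steinerberger \cite{BrownSteinerberger} showed that badly approximable Kronecker sequences are optimal in $W_2$. Borda--Giannoni \cite{BordaGiannoni} extended this to all finite $p$, and to $W_\infty$ with a logarithmic factor. For general measures, equal-weight quantisation with one set for each $N$ is studied in \cite{Quattrocchi}, and nested quantisers with free weights in \cite{LuschgyPages}. We are not aware of an earlier necessary and sufficient condition for the equal-weight prefix problem for general measures.

Several of our tools come from elsewhere. The passage from boundary estimates to bounded displacement by Hall's theorem follows Laczkovich \cite{Laczkovich}. Our lower bound adapts Hal\'asz's proof \cite{Halasz} of Schmidt's theorem. Our upper bound uses the theorem of Marcus--Spielman--Srivastava \cite{MSS} in the higher-rank form due to Cohen, Br\"and\'en and Bownik (see \cite{Bownik}). The idea of iterating that theorem goes back to \cite{NOU}, and orderings built by repeated matrix splitting appear in \cite[Appendix A.3]{AkbasSra}.

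\subsection{Proof strategy}
In \cite{Gwozdz}, the errors at successive dyadic levels form a geometric series. A general space has no preferred hierarchy of cells. Condition \eqref{eq:A2} and the minimax theorem supply only a mixture of partitions at each level, which we encode by a Markov kernel. Section \ref{sec:order} shows that this is enough: one deterministic sequence has discrepancy on every set bounded by a weighted sum of the energies of that set. Section \ref{sec:upper} applies this at each radius and joins the resulting sequences.

For the lower bound in Section \ref{sec:lower}, we turn a pseudometric into a path metric on a graph and cut the graph along spheres. The places where a sphere has a large component are controlled by the total length of the graph. Each of the other places is effectively one-dimensional, and a Riesz product adds up their contributions to the discrepancy.

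We write $A\lesssim B$ if $A\le CB$, and $A\simeq B$ if $A\lesssim B\lesssim A$. The implied constants are absolute, except in the appendix.

\section{Sequences that balance every cut}\label{sec:order}

Let $\nu$ be a probability measure with positive masses on a finite set $V$. Norms are those of $L^p(\nu)$, and $\sigma(f)$ denotes the integral of $f$ against $\sigma$. A \emph{kernel} is a symmetric function $q:V\times V\to[0,\infty)$ with $\sum_zq(y,z)\nu(z)=1$ for every $y$. Its operator and its energy are
\[
Qf(y):=\sum_zq(y,z)f(z)\nu(z),\qquad
\cE(f):=\frac12\sum_{y,z}q(y,z)\bigl(f(y)-f(z)\bigr)^2\nu(y)\nu(z).
\]
We abbreviate $\cE(\one_U)$ to $\cE(U)$. The operator $Q$ contracts every $L^p$ norm. Jensen's inequality and a direct computation give
\begin{equation}\label{eq:kernel}
\|Qf\|_\infty^2\le(\max q)\|f\|_2^2,\qquad
\|f-Qf\|_2^2\le2\cE(f),\qquad
\|\one_U-Q\one_U\|_1=2\cE(U)\le2\nu(U).
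\end{equation}
From now on, $b:=20$.

\begin{theorem}[Ordering theorem]\label{thm:order}
Let $q_0,\dots,q_K$ be kernels with $q_k\le b^k$, and assume that $\nu(y)\ge b^{-K}$ for all $y\in V$. There is a sequence $(y_n)\subset V$ such that
\[
\bigl|\#\{i\le n:y_i\in U\}-n\nu(U)\bigr|\lesssim\sum_{k=0}^Kb^k\cE_k(U)\qquad(n\in\N,\ U\subset V).
\]
\end{theorem}

\subsection{Flows and matrix rounding}
A \emph{cut function} has the form $H(U)=\sum_{y\in U,\,z\notin U}h(y,z)$, with $h$ symmetric and non-negative. Each map $U\mapsto\cE_k(U)$ is a cut function.

\begin{lemma}[Flows]\label{lem:flow}
Let $H$ be a cut function, and let $\alpha,\alpha',\beta$ be non-negative measures on $V$.
\begin{enumerate}
\item[(i)] If a signed measure $E$ satisfies $|E(U)|\le\beta(U)+H(U)$ for all $U$, then $E=\eta+\Lambda$, where $|\eta|\le\beta$ and $|\Lambda(U)|\le H(U)$ for all $U$.
\item[(ii)] If $|\alpha(U)-\alpha'(U)|\le H(U)$ for all $U$, then some stochastic matrix $M$ satisfies $\alpha M=\alpha'$ and
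\[
\sum_{y,z}\alpha(y)M(y,z)\,|\one_U(y)-\one_U(z)|\le H(U)\qquad(U\subset V).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By the max-flow min-cut theorem, a signed measure of total mass zero is the divergence of a flow within given capacities as soon as its value on each set is at most the capacity of the corresponding cut. For (i), use the capacities $h$ and add a vertex of mass $-E(V)$, joined to each $y$ with capacity $\beta(y)$. The flow on the new edges gives $\eta$, and the flow on the old edges gives $\Lambda$. For (ii), decompose a flow with divergence $\alpha-\alpha'$ into paths and cycles. Move $(\alpha-\alpha')_+$ along the paths and leave $\min(\alpha,\alpha')$ in place. A path whose endpoints are separated by $U$ uses an edge of the cut.
\end{proof}

We use the following form of the Marcus--Spielman--Srivastava theorem \cite[Theorem 1.1]{Bownik}. If $X_1,\dots,X_m$ are independent positive semidefinite random matrices taking finitely many values, with $\sum_j\E X_j\le I$ and $\E\tr X_j\le\tau$ for all $j$, then
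\begin{equation}\label{eq:MSS}
\Bigl\|\sum_jX_j\Bigr\|\le(1+\sqrt\tau)^2\qquad\text{with positive probability.}
\end{equation}

\begin{lemma}[Rounding]\label{lem:round}
Let $(A_x)_{x\in P}$ be finitely many positive semidefinite matrices with $\sum_xA_x\le I$ and $\tr A_x\le\tau\le1$. For each $x$, let $(p_i(x))_{i=0}^b$ be a probability vector. There is a map $\iota:P\to\{0,\dots,b\}$ such that the matrices
\[
Y_i:=\sum_{x\in P}\bigl(\one_{\{\iota(x)=i\}}-p_i(x)\bigr)A_x
\]
satisfy $\|\sum_{i\in J}Y_i\|\le3b\sqrt\tau$ for every $J\subset\{0,\dots,b\}$.
\end{lemma}

\begin{proof}
Choose the $\iota(x)$ independently with the given laws. Let $X_x$ be the block diagonal matrix with $b+1$ blocks that has $A_x$ in block $\iota(x)$ and zero elsewhere. Add the deterministic matrix $\bigoplus_i(I-\sum_xp_i(x)A_x)$, divided into equal summands of trace at most $\tau$. By \eqref{eq:MSS}, some outcome has $I+Y_i\le(1+\sqrt\tau)^2I$, and so $Y_i\le3\sqrt\tau\,I$, for all $i$. Since $\sum_iY_i=0$, the claim follows by summing over $J$ and over its complement.
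\end{proof}

\subsection{Splitting the blocks}
Put $\eps:=1/(8b)$ and $T_k:=T_0b^k$, where $T_0\ge1/\eps$ is an absolute constant fixed below. Define
\[
H_k:=24b\sum_{j=k}^K10^{j-k}\cE_j,\qquad
\cN_k:=\sum_{j=0}^{k-1}10^{j-k}\cE_j,\qquad
v_k:=H_k+\eps\,\cN_k.
\]
We have $10H_k=H_{k-1}-24b\,\cE_{k-1}$ and $10\cN_k=\cN_{k-1}+\cE_{k-1}$. Together with \eqref{eq:kernel}, this gives
\begin{equation}\label{eq:v}
10\,v_k\le v_{k-1},\qquad\cN_k(U)\le\nu(U).
\end{equation}
Since $q_0\equiv1$, we have $Q_kf-\nu(f)=\sum_{j<k}Q_k\cdots Q_{j+1}(f-Q_jf)$. By \eqref{eq:kernel} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sobolev}
\|Q_kf-\nu(f)\|_\infty^2\le\Bigl(\sum_{j<k}\sqrt{2b^{j+1}\cE_j(f)}\Bigr)^2\le2b^{k+1}\cN_k(f).
\end{equation}

We shall order a countable set of \emph{items} by grouping them into shorter and shorter blocks. Each item carries a probability measure, which is initially a point mass and is spread out as the construction proceeds.

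\begin{definition}[Configurations]
A \emph{configuration of level $k$} consists of a partition of the items into finite blocks $(P_l)_{l\in\Z}$, a probability measure $\sigma_x$ on $V$ for each item $x$, and signed measures $(\eta_l)_{l\in\Z}$, such that for all $l$ and $U$,
\begin{gather}
\sum_{x\in P_l}\sigma_x=T_k\nu+\eta_l-\eta_{l-1},\qquad|\eta_l|\le\eps T_k\nu,\label{eq:I}\\
\sum_{x\in P_l}\sigma_x(U)\,\sigma_x(U^c)\le T_k\,v_k(U).\label{eq:II}
\end{gather}
\end{definition}

The residual errors $\eta_l$ must shrink by the factor $b$ at each step. We achieve this by biasing the way a block is split, and \eqref{eq:II} is what makes the bias effective.

\begin{lemma}[One splitting step]\label{lem:step}
Let $1\le k\le K$. For every configuration $(P_l,\sigma_x,\eta_l)$ of level $k$, there is a configuration $(P'_l,\sigma'_x,\eta'_l)$ of level $k-1$ such that:
\begin{enumerate}
\item[(i)] $P_l\subset P'_{bl}\cup\dots\cup P'_{bl+b}$ for all $l$;
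\item[(ii)] $\sum_{x\in P'_l}|\sigma_x(U)-\sigma'_x(U)|\le2T_{k-1}H_k(U)$ for all $l$ and $U$;
\item[(iii)] $\bigl|\sum_{l=l_1}^{l_2}\sum_{x\in P'_l}(\sigma_x(U)-\sigma'_x(U))\bigr|\le2T_{k-1}H_k(U)$ for all $l_1\le l_2$ and $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $T:=T_k$, $T':=T/b$ and $Q:=Q_k$. In the first three steps, we fix a block $P_l$, and sums over $x$ run over $P_l$. The measure $\alpha:=\sum_x\sigma_x$ satisfies $\frac12T\nu\le\alpha\le\frac32T\nu$.

\smallskip
\noindent\textit{Step 1: a biased fractional splitting.}
For $1\le i\le b$, put
\[
t_i:=\frac{i-1/2}b,\qquad
u_i(y):=\frac{(1-t_i)\eta_{l-1}(y)+t_i\eta_l(y)}{\alpha(y)},\qquad
F_i(x):=t_i-\sigma_x(u_i).
\]
Then $|u_i|\le2\eps=1/(4b)$. With $F_0:=0$ and $F_{b+1}:=1$, the numbers $p_i(x):=F_{i+1}(x)-F_i(x)$, $0\le i\le b$, form a probability vector with entries at most $2/b$.

\smallskip
\noindent\textit{Step 2: rounding.}
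Consider the quadratic forms
\[
A_x(f):=\sigma_x\bigl((Qf)^2\bigr)\ \text{ on }\R^V,\qquad
G_x(f):=\Var_{\sigma_x}(Qf)\ \text{ on }\R^V/\R\one.
\]
Give these two spaces the squared Euclidean norms $\frac32T\|f\|_2^2$ and $\sum_xG_x(f)+\eps T\cN_k(f)$. The second form is positive definite because $\cE_0=\Var_\nu$. The forms $A_x\oplus G_x$ then become matrices whose sum is at most $I$.

The trace of the square of a linear functional is its squared dual norm. Hence \eqref{eq:kernel} gives $\tr A_x\le1/T_0$. Since $G_x(f)\le\sigma_x((Qf-\nu(f))^2)$, estimate \eqref{eq:sobolev} gives $\tr G_x\le2b/(\eps T_0)$. We fix $T_0$ so large that the error $3b\sqrt\tau$ in Lemma \ref{lem:round} is at most $\eps/(3b)$. The lemma provides $\iota:P_l\to\{0,\dots,b\}$ such that, for all $i$ and $f$,
\begin{gather}
\Bigl|\sum_x\bigl(\one_{\{\iota(x)<i\}}-F_i(x)\bigr)A_x(f)\Bigr|\le\frac\eps2\,T'\|f\|_2^2,\label{eq:roundA}\\
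\sum_{\iota(x)=i}G_x(f)\le\frac3b\sum_xG_x(f)+\eps T'\cN_k(f).\label{eq:roundG}
\end{gather}

\smallskip
\noindent\textit{Step 3: estimates on sets.}
By \eqref{eq:kernel}, we have $\alpha(|\one_U-Q\one_U|)\le3T\cE_k(U)\le\frac18T'H_k(U)$. Both $\one_U$ and $Q\one_U$ take values in $[0,1]$, so
\begin{equation}\label{eq:compare}
\sum_x|A_x(\one_U)-\sigma_x(U)|\le\tfrac14T'H_k(U),\qquad
\sum_x|G_x(\one_U)-\sigma_x(U)\sigma_x(U^c)|\le\tfrac12T'H_k(U).
\end{equation}
From \eqref{eq:II}, \eqref{eq:roundG} and \eqref{eq:compare}, we obtain
\begin{equation}\label{eq:part}
\sum_{\iota(x)=i}\sigma_x(U)\sigma_x(U^c)\le3T'v_k(U)+T'H_k(U)+\eps T'\cN_k(U)=4T'v_k(U).
\end{equation}
For $1\le i\le b$, define the signed measure
\[
E_{bl+i-1}:=\eta_{l-1}+\sum_{\iota(x)<i}\sigma_x-t_iT\nu.
\]
By \eqref{eq:I}, we have $\eta_{l-1}+t_i\alpha-t_iT\nu=u_i\alpha$. Therefore
\[
E_{bl+i-1}(U)=\sum_x\bigl[\sigma_x(u_i\one_U)-\sigma_x(u_i)\sigma_x(U)\bigr]
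+\sum_x\bigl(\one_{\{\iota(x)<i\}}-F_i(x)\bigr)\sigma_x(U).
\]
Each bracket is a covariance, of modulus at most $2\|u_i\|_\infty\sigma_x(U)\sigma_x(U^c)$. By \eqref{eq:II}, the first sum has modulus at most $\frac12T'v_k(U)$. By \eqref{eq:roundA} and \eqref{eq:compare}, the second has modulus at most $\frac\eps2T'\nu(U)+\frac14T'H_k(U)$. Using \eqref{eq:v}, and doing this for every block, we conclude that
\begin{equation}\label{eq:E}
|E_m(U)|\le\eps T'\nu(U)+T'H_k(U)\qquad(m\in\Z,\ U\subset V).
\end{equation}

\smallskip
\noindent\textit{Step 4: the new configuration.}
Put each $x\in P_l$ into the block $P'_{bl+\iota(x)}$. This gives (i). We have
\[
\sum_{x\in P'_m}\sigma_x=T'\nu+E_m-E_{m-1}.
\]
This is immediate if $b\nmid m$. If $m=bl$, then $P'_m$ consists of part $b$ of $P_{l-1}$ and part $0$ of $P_l$, and the identity follows from \eqref{eq:I} for $P_{l-1}$.

By \eqref{eq:E} and Lemma \ref{lem:flow}(i), we can write $E_m=\eta'_m+\Lambda_m$, with $|\eta'_m|\le\eps T'\nu$ and $|\Lambda_m(U)|\le T'H_k(U)$. The non-negative measures $\sum_{x\in P'_m}\sigma_x$ and $T'\nu+\eta'_m-\eta'_{m-1}$ differ by $\Lambda_m-\Lambda_{m-1}$. Apply Lemma \ref{lem:flow}(ii) to them with the cut function $2T'H_k$, and set $\sigma'_x:=\sigma_xM$ for $x\in P'_m$. Then \eqref{eq:I} holds at level $k-1$, and so does (ii). The sum in (iii) telescopes to $\Lambda_{l_2}(U)-\Lambda_{l_1-1}(U)$.

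Finally, each new block consists of at most two parts, and $s\mapsto s(1-s)$ is $1$-Lipschitz on $[0,1]$. By \eqref{eq:part}, (ii) and \eqref{eq:v},
\[
\sum_{x\in P'_m}\sigma'_x(U)\sigma'_x(U^c)\le8T'v_k(U)+2T'H_k(U)\le T'v_{k-1}(U).\qedhere
\]
\end{proof}

\subsection{Proof of the ordering theorem}

\begin{proof}[Proof of Theorem \ref{thm:order}]
At level $K$, let $P_l$ contain $\lfloor lT_K\nu(y)\rfloor-\lfloor(l-1)T_K\nu(y)\rfloor$ items located at $y$, each carrying $\delta_y$. Put $\eta_l(y):=\lfloor lT_K\nu(y)\rfloor-lT_K\nu(y)$. This is a configuration, since $\eps T_K\nu(y)\ge1$ and the left side of \eqref{eq:II} vanishes. Apply Lemma \ref{lem:step} down to level $0$. Denote by $l_k(x)$ and $\sigma_x^k$ the block index and the measure of $x$ at level $k$.

List the items of the level-$0$ blocks $P_0,P_1,\dots$, block after block, and let $y_n$ be the location of the $n$th item. Let $\mathcal I$ be the set of the first $n$ items. Lemma \ref{lem:step}(i) gives
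\[
b^kl_k(x)\le l_0(x)<b^k\bigl(l_k(x)+2\bigr).
\]
Thus, at each level, $\mathcal I$ is the union of a run of consecutive blocks and of subsets of at most three other blocks. By Lemma \ref{lem:step}(ii) and (iii),
\[
\Bigl|\sum_{x\in\mathcal I}\bigl(\sigma_x^k(U)-\sigma_x^{k-1}(U)\bigr)\Bigr|\le8T_{k-1}H_k(U)\qquad(1\le k\le K).
\]
At level $0$, only one block is incomplete. By \eqref{eq:I}, the measure $\sum_{x\in\mathcal I}\sigma_x^0$ differs from a multiple of $\nu$ by a signed measure $\beta$ with $|\beta|\le2T_0\nu$. Hence
\[
\Bigl|\sum_{x\in\mathcal I}\bigl(\sigma^0_x(U)-\nu(U)\bigr)\Bigr|=|\beta(U)\nu(U^c)-\beta(U^c)\nu(U)|\le4T_0\,\cE_0(U).
\]
We add these estimates. Since $b=20$, we have $\sum_kb^kH_k\lesssim\sum_jb^j\cE_j$, and the theorem follows.
\end{proof}

\section{Construction of the optimal sequence}\label{sec:upper}

For $S\subset X$, let $\partial_rS$ be the set of $x$ such that $B(x,r)$ meets both $S$ and $X\setminus S$. For Borel $S$, put
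\[
m_r(S):=\min\{\mu(S),\mu(\partial_rS)\}.
\]

\subsection{One radius}

\begin{lemma}[Discrepancy at an admissible radius]\label{lem:scale}
Let $(r,N)$ be admissible, and let $\cP$ be a Borel partition of $X$ into cells of mass at least $1/N$. Let $\nu$ be a probability measure on $\cP$ with $\frac12\mu(y)\le\nu(y)\le2\mu(y)$ for all cells $y$. There is a sequence of cells $(y_n)$ such that, for every $n$ and every union of cells $S$,
\[
\bigl|\#\{i\le n:y_i\subset S\}-n\nu(S)\bigr|\le C_1N\,m_r(S),
\]
where $C_1\in\N$ is absolute.
\end{lemma}

\begin{proof}
Let $K$ be minimal with $b^K\ge2N$, so that $b^K\le40N$. All kernels on $(\cP,\nu)$ satisfy $\sum_{k\le K}b^k\cE_k(S)\lesssim N\mu(S)$, by \eqref{eq:kernel}. In view of Theorem \ref{thm:order}, we only need kernels $q_k\le b^k$ with
\[
\sum_{k=0}^Kb^k\cE_k(S)\lesssim N\mu(\partial_rS)\qquad\text{for all }S.
\]
The tuples $(q_0,\dots,q_K)$ form a compact convex set, on which the left side is linear. By the minimax theorem, it suffices to find, for each probability vector $(a_S)$, a tuple that satisfies the $a_S$-average of these inequalities. Consider the pseudometric
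\[
\rho(x,x'):=\sum_Sa_S\,|\one_S(x)-\one_S(x')|,
\]
which we also regard as a pseudometric on $\cP$. Then
\[
\omega_r(\rho)\le\sum_Sa_S\,\mu(\partial_rS),\qquad
c_k:=\sum_Sa_S\,\cE_k(S)=\frac12\sum_{y,z}q_k(y,z)\rho(y,z)\nu(y)\nu(z).
\]
The kernel $q_0\equiv1$ has $c_0\le2e_1(\rho)$.

For $k\ge1$, we use a greedy clustering familiar from facility location \cite{MettuPlaxton}. Let $t(y)$ be the least radius for which the closed $\rho$-ball about $y$ has $\mu$-mass at least $2b^{-k}$. Inspect the cells in order of non-decreasing $t$, and declare $y$ a centre if $\rho(y,z)>2t(y)$ for all earlier centres $z$. Assign each cell to a nearest centre. Every $y$ is then within $2t(y)$ of its centre. The class of a centre $z$ contains the closed ball of radius $t(z)$ about $z$, so its $\nu$-mass is at least $b^{-k}$.

Let $q_k(y,z)$ be the reciprocal of the $\nu$-mass of the class if $y$ and $z$ are in the same class, and zero otherwise. Then $q_k\le b^k$ and $c_k\le2\nu(t)\le4\mu(t)$. The open $\rho$-ball of radius $t(y)$ about $y$ has $\mu$-mass less than $2b^{-k}$, and so
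\[
e_n(\rho)\ge(1-2b^{-k})^n\mu(t)\gtrsim c_k\qquad(b^{k-1}<n\le b^k).
\]
Since $e_n(\rho)$ is non-increasing, \eqref{eq:A2} now gives
\[
\sum_{k=0}^Kb^kc_k\lesssim\sum_{n\le40N}e_n(\rho)\le80N\omega_r(\rho)\le80N\sum_Sa_S\,\mu(\partial_rS).\qedhere
\]
\end{proof}

\subsection{A cut criterion for \texorpdfstring{$W_\infty$}{Winfty}}

\begin{lemma}[Cuts control transport]\label{lem:hall}
Let $\cP$ be a finite Borel partition of $X$ into cells of diameter at most $s$, and let $0<r\le s$. Let $y_1,\dots,y_n\in\cP$ and $x_i\in\overline{y_i}$. Assume that
\[
D(S):=\#\{i\le n:y_i\subset S\}-n\mu(S)
\]
satisfies $|D(S)|\le\frac n2m_r(S)$ for every union of cells $S$. Then $W_\infty(\mu_n,\mu)\le5s$.
\end{lemma}

\begin{proof}
Let $S^+$ be the union of the cells at distance less than $r$ from $S$. Both $\partial_r(S^+)$ and $S^+\setminus S$ lie in $S^{++}\setminus S$. Hence
\[
D(S)=D(S^+)-D(S^+\setminus S)\le n\mu(S^{++}\setminus S),
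\]
that is, $\#\{i\le n:y_i\subset S\}\le n\mu(S^{++})$. By the weighted form of Hall's theorem, some coupling of $\mu_n$ and $\mu$ sends the mass of each $x_i$ into $y_i^{++}$. It moves mass by at most $3s+2r$.
\end{proof}

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
We have $R_N>0$ for every $N$. Otherwise \eqref{eq:A1} would force $X$ to be finite, and \eqref{eq:A2} would fail for $\rho=\dist$ and small $r$. For $j\ge0$, put $N_j:=20^j$, and let $r_j$ be the smallest number of the form $4^i/6$, $i\in\Z$, that exceeds $R_{N_j}$. Then $(r_j,N_j)$ is admissible, and $r_{j+1}\le r_j\le4R_{N_j}$.

By \cite[Theorem 2.1]{KRS}, a compact metric space has nested Borel partitions, indexed by $i\in\Z$, whose cells contain a ball of radius $4^i/6$ and lie in a closed ball of radius $4^{i+1}/3$. We thus obtain successively finer partitions $\cP_j$, whose cells have mass at least $1/N_j$ and diameter at most $16r_j$.

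Represent these partitions by nested partitions of $[0,1)$ into half-open intervals $I_y$ of length $\mu(y)$. Write $I_S$ for the set that represents a union of cells $S$. We shall choose numbers $u_n\in[0,1)$. Each $u_n$ determines a decreasing sequence of cells, and we take $x_n$ in the intersection of their closures. Put
\[
D_n(S):=\#\{i\le n:u_i\in I_S\}-n\mu(S),\qquad M_0:=0,\qquad M_j:=4C_1N_j\quad(j\ge1).
\]

Suppose that $u_1,\dots,u_{M_j}$ have been chosen and, if $j\ge1$, are $1/(8M_j)$-separated. For $y\in\cP_j$, let $\kappa(y)$ be the number of them in $I_y$. Then $\kappa=0$ if $j=0$, and otherwise
\[
\kappa(y)\le1+8M_j\mu(y)\le9M_j\mu(y)\le\tfrac12M_{j+1}\mu(y).
\]
We may therefore apply Lemma \ref{lem:scale} to $(r_j,N_j)$, the partition $\cP_j$ and the measure
\[
\nu:=\frac{M_{j+1}\mu-\kappa}{M_{j+1}-M_j}.
\]
Let $(y_t)$ be the resulting sequence, and choose $u_{M_j+t}\in I_{y_t}$ for $1\le t\le M_{j+1}-M_j$. Whatever the choice, every union $S$ of cells of $\cP_j$ satisfies
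\begin{equation}\label{eq:glue}
\Bigl|D_n(S)-\frac{M_{j+1}-n}{M_{j+1}-M_j}\,D_{M_j}(S)\Bigr|\le C_1N_j\,m_{r_j}(S)\qquad(M_j\le n\le M_{j+1}).
\end{equation}
In particular, $I_y$ receives at most $2M_{j+1}\mu(y)$ of the first $M_{j+1}$ numbers. This allows us to keep the numbers $h$-separated, with $h:=1/(8M_{j+1})$. Indeed, the earlier numbers inside $I_y$ exclude a length of at most $\mu(y)/2$, and those outside exclude at most $2h\le\mu(y)/4$. The induction can thus continue.

Let $j\ge1$ and $M_j\le n\le M_{j+1}$, and let $S$ be a union of cells of $\cP_{j-1}$. Using \eqref{eq:glue} for $j$, and for $j-1$ at time $M_j$, we get
\[
|D_n(S)|\le2C_1N_j\,m_{r_{j-1}}(S)\le\frac n2\,m_{r_{j-1}}(S).
\]
Lemma \ref{lem:hall} gives $W_\infty(\mu_n,\mu)\le80r_{j-1}\le320R_{N_{j-1}}$, and $N_{j-1}\ge n/(1600C_1)$. For $n\le M_1$, we use $W_\infty(\mu_n,\mu)\le\diam X\le R_1$, which follows from \eqref{eq:A1}.
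\end{proof}

\section{The obstruction}\label{sec:lower}

\subsection{Reduction to a graph}
Let $V$ be a finite connected graph, with a probability measure $\nu$ that has positive masses. For $A\subset V$, let $\partial A$ be the set of vertices outside $A$ with a neighbour in $A$. Give the edges positive lengths. Let $\ell$ be the path metric, $\Delta$ its diameter, and $g(v)$ the largest length of an edge at $v$. Define
\[
G:=\sum_v\nu(v)g(v),\qquad
\Psi:=\sum_v\nu(v)\int_0^\Delta\frac{\mathrm dt}{\nu(B_\ell(v,t))}.
\]
Note that $\Delta\le\sum_vg(v)$. If $V$ is a single vertex, then $G=\Psi=0$.

\begin{proposition}[Schmidt's theorem on graphs]\label{prop:graph}
Assume that $\nu(v)\ge1/N$ for all $v$. Assume also that, for some sequence $(y_n)\subset V$, the measures $D_n:=\sum_{i\le n}\delta_{y_i}-n\nu$ satisfy
\begin{equation}\label{eq:hall}
D_n(A)\le n\,\nu(\partial A)\qquad(A\subset V,\ N\le n\le3N).
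\end{equation}
Then $\Psi\le C_2NG$ for every choice of edge lengths, where $C_2\in\N$ is absolute.
\end{proposition}

We first deduce the lower bound from this proposition. For $s>0$, let $V_s$ be a maximal $6s$-separated subset of $X$. Choose a Borel partition $(X_v)_{v\in V_s}$ with $B(v,3s)\subset X_v\subset B(v,6s)$, and put $\nu(v):=\mu(X_v)$. Join distinct $u,v\in V_s$ if $\dist(u,v)<13s$.

\begin{lemma}[Discretisation]\label{lem:discrete}
Let $M\in\N$. Assume that all balls of radius $3s$ in $X$ have mass at least $1/M$, that $V_s$ is connected, and that $\Psi\le MG$ for every choice of edge lengths. Then $R_M\le25s$.
\end{lemma}

\begin{proof}
Let $\rho$ be a pseudometric and let $\delta>0$. Give the edge $uv$ the length $\delta+\diam_\rho(X_u\cup X_v)$. For $x\in X_v$, the cell $X_v$ and all neighbouring cells lie in $B(x,25s)$. Hence $G\le\omega_{25s}(\rho)+\delta$. If $x\in X_v$ and $x'\in X_u$, then $\rho(x,x')$ is at most $\ell(v,u)$ when $u\ne v$, and at most $\diam_\rho B(x,25s)$ when $u=v$. Therefore
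\[
e_n(\rho)\le\omega_{25s}(\rho)+\sum_v\nu(v)\int_0^\Delta\bigl(1-\nu(B_\ell(v,t))\bigr)^n\,\mathrm dt.
\]
Summing the geometric series gives $\sum_{n\le M}e_n(\rho)\le M\omega_{25s}(\rho)+\Psi\le2M\omega_{25s}(\rho)+M\delta$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $s>\max_{N\le n\le3N}W_\infty(\mu_n,\mu)$. Every ball $B(x,s)$ has positive mass, so $B(x,2s)$ contains one of $x_1,\dots,x_N$, and hence $\mu(B(x,3s))\ge1/N$. Define $y_n\in V_s$ by $x_n\in X_{y_n}$. Mass that travels less than $s$ stays in its cell or enters a neighbouring one, which proves \eqref{eq:hall}. If $A$ is a component of $V_s$, then \eqref{eq:hall} for $A$ and its complement gives $D_N(A)=D_{N+1}(A)=0$. So $\nu(A)$ is an integer, and $V_s$ is connected. Proposition \ref{prop:graph} and Lemma \ref{lem:discrete} yield $R_{C_2N}\le25s$.
\end{proof}

\subsection{Localised pieces}
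In the rest of this section, $V$ has at least two vertices, and all balls and distances refer to $\ell$. Fix a vertex $o$. We shall choose $L\in[2\Delta,64\Delta]$ and $a\in(0,L/2)$, and work with
\[
f:=a+\ell(o,\cdot):V\to(0,L).
\]
Dyadic intervals are obtained by repeatedly halving $[0,L)$.

Let $J$ be a dyadic interval. Call two vertices of $f^{-1}(J)$ \emph{linked} if they are joined in $V$ by a path with at most two edges. A \emph{piece} is a pair $\pi=(J,U)$, where $U$ is a class of the equivalence relation on $f^{-1}(J)$ generated by the links. The pieces form a tree under inclusion, with root $([0,L),V)$. Pieces with the same length $|J|$ have disjoint vertex sets. To each piece we attach the tent function
\[
\phi_\pi(v):=\one_U(v)\,\frac{\dist(f(v),\R\setminus J)}{|J|}.
\]

\begin{lemma}[Selection of pieces]\label{lem:pieces}
There are $L$, $a$ and a family $\mathcal F$ of pieces such that no value of $f$ is an endpoint of a dyadic interval,
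\begin{equation}\label{eq:good}
\nu(U\cup\partial U)\le1600\,\nu(U)\quad\text{and}\quad\nu(\phi_\pi)\gtrsim\nu(U)\qquad\text{for }\pi=(J,U)\in\mathcal F,
\end{equation}
and
\[
\Psi\lesssim\sum_vg(v)+\sum_{(J,U)\in\mathcal F}|J|.
\]
\end{lemma}

\begin{proof}
Call a vertex $z$ \emph{$t$-regular} if $\nu(B(z,100t))\le1600\,\nu(B(z,t/8))$. In the expression
\[
\Psi=100\sum_z\nu(z)\int_0^{\Delta/100}\frac{\mathrm dt}{\nu(B(z,100t))},
\]
the pairs $(z,t)$ that are not regular contribute at most $\frac{100\cdot8}{1600}\Psi=\frac12\Psi$. Let $Z_t$ be a largest $50t$-separated set of $t$-regular vertices. Every $t$-regular $z$ lies in a ball $B(z',50t)\subset B(z,100t)$ with $z'\in Z_t$. The sum of $\nu(z)/\nu(B(z,100t))$ over these $z$ is thus at most $|Z_t|$. With $t_j:=32^{-j}L$, we obtain
\[
\Psi\le200\int_0^{2\Delta}|Z_t|\,\mathrm dt=200\int_{2\Delta}^{64\Delta}\sum_{j\ge1}t_j|Z_{t_j}|\,\frac{\mathrm dL}L.
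\]
Fix $L$ with $\Psi\lesssim\sum_jt_j|Z_{t_j}|$. From now on, a \emph{pair} is $(z,t)$ with $t\in\{t_1,t_2,\dots\}$ and $z\in Z_t$, and its \emph{weight} is $t$.

A pair determines the piece $(J,U)$ with $|J|=t$ and $z\in U$. For uniformly random $a$, the value $f(z)$ lies in the middle half of $J$ with probability $1/2$. Fix $a$ so that the pairs with this property carry at least half of the weight and $f$ avoids the dyadic endpoints. Keep only these pairs. Since $f$ is $1$-Lipschitz and balls are connected, they satisfy
\begin{equation}\label{eq:inner}
B(z,t/8)\subset U,\qquad\phi_\pi\ge\tfrac18\ \text{ on }B(z,t/8).
\end{equation}
We now discard three kinds of pairs, each of total weight $\lesssim\sum_vg(v)$.

First, discard the pairs with $\ell(o,z)<3t$. There is at most one for each $t$, so their weight is at most $L$.

Second, discard the pairs for which $B(z,20t)$ contains a vertex $v$ with $g(v)\ge t$. Each $v$ is responsible for at most one pair at each scale $t\le g(v)$, so their weight is at most $2\sum_vg(v)$.

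Third, discard the remaining pairs with $U\not\subset B(z,10t)$. For such a pair, follow a chain of links in $U$ from $z$ until it first leaves $B(z,10t)$. Edges at vertices of $B(z,20t)$ are shorter than $t$, so we reach $z'\in U$ with $10t\le\ell(z,z')<12t$. Say that the pair \emph{uses} the levels $s\in[f(z)-2t,f(z)-t]$. For such $s$, we have $f(o)<s<\min\{f(z),f(z')\}$. Let $w$ and $w'$ be the last vertices with $f\ge s$ on shortest paths from $z$ and from $z'$ to $o$. Both belong to
\[
\Sigma_s:=\{v:\ s\le f(v)<s+g(v)\}.
\]
Moreover, $\ell(z,w)\le2t$ and $\ell(z',w')\le3t$. Hence $w,w'\in B(z,15t)$ and $5t\le\ell(w,w')\le17t$.

Fix $s$, and let $n(t)$ be the largest size of a $t$-separated subset of $\Sigma_s$. If $Y\subset\Sigma_s$ is $32t$-separated, then one of $w,w'$ is at distance at least $t$ from $Y$. Otherwise two points of $Y$ would be at a distance between $3t$ and $19t$. Vertices obtained from different pairs of scale $t$ are at least $20t$ apart. It follows that at most $n(t)-n(32t)$ pairs of scale $t$ use $s$. These differences telescope, so at most $|\Sigma_s|$ pairs use $s$ in all. The weight of the third kind is therefore at most $\int|\Sigma_s|\,\mathrm ds=\sum_vg(v)$.

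Let $\mathcal F$ consist of the pieces of the surviving pairs. They satisfy $U\cup\partial U\subset B(z,11t)$, so distinct pairs give distinct pieces. Regularity and \eqref{eq:inner} give \eqref{eq:good}.
\end{proof}

\subsection{A random cut}

\begin{proof}[Proof of Proposition \ref{prop:graph}]
We have $L\lesssim\sum_vg(v)\le NG$. By Lemma \ref{lem:pieces}, it suffices to prove that $\sum_{\mathcal F}|J|\lesssim NG$.

\smallskip
\noindent\textit{Step 1: time scales.}
Put $c:=10^{-5}$. For $\pi=(J,U)\in\mathcal F$, let $T_\pi$ be the largest number $4^i$, $i\in\Z$, with $T_\pi\le c/\nu(U)$. There are at most $1/c$ pieces of each length with $T_\pi<1$. Their total length is $\lesssim L$, and we remove them from $\mathcal F$.

Call $\pi\in\mathcal F$ \emph{active} if no strict ancestor $\pi'\in\mathcal F$ has $T_{\pi'}=T_\pi$. An active piece has at most four descendants of each length with the same time scale, because each has more than a quarter of its mass. It thus suffices to bound the total length of the active pieces. If $\pi'$ is a strict ancestor of $\pi$ and both are active, then $4T_{\pi'}\le T_\pi$. Since $1\le T_\pi\le cN$, there are finitely many active pieces.

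Let $T$ be the power of $4$ in $(N/2,2N]$, and let $\mathcal W:=\{N+1,\dots,N+T\}$. For active $\pi$, divide $\mathcal W$ into consecutive blocks of length $4T_\pi$. There are at least $25000\,T\nu(U)$ blocks. By \eqref{eq:hall} and \eqref{eq:good},
\[
\#\{n\le3N:y_n\in U\}\le3N\nu(U\cup\partial U)\le9600\,T\nu(U).
\]
So at least half of the blocks are \emph{empty}, meaning that they contain no $n$ with $y_n\in U$. Define $h_\pi:\mathcal W\to\{-1,0,1\}$ to be $1,0,0,-1$ on the four quarters of each empty block, and $0$ elsewhere. For all other pieces, put $h_\pi:=0$.

Consider a product
\begin{equation}\label{eq:riesz}
\prod_{j=0}^{i-1}\frac{1\pm h_{\pi_j}(n)}2
\end{equation}
along a chain $\pi_0,\dots,\pi_{i-1}$ descending from the root, with arbitrary fixed signs. For active $\pi$, the function $h_\pi$ is constant on its quarter blocks and has mean zero on its blocks. We can therefore average out the factors in order of increasing time scale. This shows that \eqref{eq:riesz} has mean $2^{-i}$ on $\mathcal W$, and also on every quarter block of an active child of $\pi_{i-1}$.

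\smallskip
\noindent\textit{Step 2: the cut and its boundary.}
Choose $n\in\mathcal W$ uniformly. Given $n$, let each piece $\pi=(J,U)$ independently select the upper half of $J$ with probability $(1+h_\pi(n))/2$, and the lower half otherwise. For $v\in V$, descend through the pieces that contain $v$ until the selected half does not contain $f(v)$. This happens almost surely. Put $v$ into the random set $A$ if that half is the upper one.

Fix $v$, and let $\Gamma$ consist of $v$ and its neighbours. For each $J$ that meets $f(\Gamma)$, the vertices of $\Gamma\cap f^{-1}(J)$ are pairwise linked, so they lie in one piece. Start from $[0,L)$ and follow the selections of these pieces until an interval disjoint from $f(\Gamma)$ is reached. Pick $s$ uniformly in that interval. The probability of ending in a given maximal dyadic interval $J$ disjoint from $f(\Gamma)$ is the mean of a product \eqref{eq:riesz}, namely $|J|/L$. Hence $s$ is uniform on $[0,L)$.

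By construction, $A\cap\Gamma=\{u\in\Gamma:f(u)<s\}$. So $v\in\partial A$ implies $f(v)-g(v)<s\le f(v)$, which has probability at most $g(v)/L$. From \eqref{eq:hall}, we obtain
\begin{equation}\label{eq:upper}
\E\,D_n(A)\le3NG/L.
\end{equation}

\smallskip
\noindent\textit{Step 3: the discrepancy of the cut.}
For $\pi=(J,U)$, let $w_\pi(n)$ be the conditional probability that every strict ancestor of $\pi$ selects the half containing $J$. It is a product of the form \eqref{eq:riesz}. We claim that
\begin{equation}\label{eq:expansion}
\mathbb P(v\in A\mid n)=1-\frac{f(v)}L+\sum_\pi w_\pi(n)\,h_\pi(n)\,\phi_\pi(v).
\end{equation}
Suppose that the descent for $v$ has reached $\pi$, and let $\theta\in(0,1)$ be the relative position of $f(v)$ in $J$. If all remaining selections are fair, then $v\in A$ with probability $1-\theta$. A bias $h$ in the selection of $\pi$ alone changes this to $1-\theta+h\min\{\theta,1-\theta\}$. Introducing the biases one generation at a time, starting at the root, proves \eqref{eq:expansion}.

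By \eqref{eq:hall}, we have $D_n(f)=\int_0^LD_n(\{f>s\})\,\mathrm ds\le3NG$. Since $D_n(V)=0$, it follows from \eqref{eq:upper} and \eqref{eq:expansion} that
\begin{equation}\label{eq:sum}
\sum_{\pi\text{ active}}\ \frac1T\sum_{n\in\mathcal W}w_\pi(n)\,h_\pi(n)\,D_n(\phi_\pi)\le\frac{6NG}L.
\end{equation}
On an empty block of $\pi$, the quantity $D_n(\phi_\pi)$ decreases by $\nu(\phi_\pi)$ at each step. Its values on the first quarter thus exceed its values on the last quarter by at least $2T_\pi\nu(\phi_\pi)$. The non-negative weight $w_\pi$ has sum $T_\pi|J|/L$ on each quarter, and there are at least $T/(8T_\pi)$ empty blocks. By \eqref{eq:good}, the term of $\pi$ in \eqref{eq:sum} is at least
\[
\frac{T_\pi\,\nu(\phi_\pi)}4\cdot\frac{|J|}L\gtrsim\frac{|J|}L.
\]
Hence the total length of the active pieces is $\lesssim NG$. This proves the proposition and completes the proof of Theorem \ref{thm:main}.
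\end{proof}

\appendix
\section{Estimates for the critical radius}\label{app}

Here the implied constants may depend on $(X,\mu)$.

\begin{proof}[Proof of Corollary \ref{cor:poincare}]
Fix $r\le\diam X$ and a pseudometric $\rho$. Put $g(x):=\diam_\rho B(x,r)$ and $t_k:=2^kr$. For a non-empty Borel set $S$, the function $(1-2\dist(\cdot,S)/r)_+$ equals $\one_S$ and is locally constant at every point outside $\partial_rS$. Applying \eqref{eq:PI} to it on $B=B(x,t_k)$ gives
\[
\frac1{\mu(B)^2}\iint_{B\times B}|\one_S(y)-\one_S(z)|\,\mathrm d\mu(y)\,\mathrm d\mu(z)\lesssim2^{kp}\,(\one_{\partial_rS})_{B(x,\lambda t_k)}.
\]
Let $\psi:=\rho(x_0,\cdot)$ for any $x_0\in X$. Integrating over the sets $S=\{\psi>s\}$ shows that the mean oscillation of $\psi$ on $B(x,t_k)$ is $\lesssim2^{kp}g_{B(x,\lambda t_k)}$. We also have $|\psi(x)-\psi_{B(x,r)}|\le g(x)$. Compare the means of $\psi$ on successive balls about $x$ and about $y$, and take $x_0=x$. For $\dist(x,y)<t_k$, this gives
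\[
\rho(x,y)\lesssim g_k(x)+g_k(y),\qquad g_k(x):=g(x)+\sum_{j=0}^{k+1}2^{jp}g_{B(x,\lambda t_j)}.
\]
Let $a_k(x)$ be the mean of $\rho(x,\cdot)$ on $B(x,t_k)$. By Ahlfors regularity, averaging over balls of a fixed radius is uniformly bounded on $L^1(\mu)$. Hence $\int a_k\,\mathrm d\mu\lesssim2^{kp}\omega_r(\rho)$.

Condition on $\xi_0=x$, and write $B_k:=B(x,t_k)$. Let $k\ge0$ be minimal such that $B_k$ contains one of $\xi_1,\dots,\xi_n$, and let $\xi_i$ be the first of them in $B_k$. If $k=0$, then $\rho(x,\xi_i)\le g(x)$. A given $k\ge1$ can occur only if $t_{k-1}\le\diam X$, and its contribution to $\E\rho(x,\xi_i)$ is at most
\[
\sum_{i=1}^n(1-\mu(B_k))^{i-1}\,\mu(B_k)\,a_k(x)\,(1-\mu(B_{k-1}))^{n-i}.
\]
The sum of this expression over all $n$ is $a_k(x)/\mu(B_{k-1})$. Since $p<\gamma$,
\[
\sum_{n\le N}e_n(\rho)-N\omega_r(\rho)\lesssim\sum_{k\ge1}2^{kp}(2^kr)^{-\gamma}\omega_r(\rho)\lesssim r^{-\gamma}\omega_r(\rho).
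\]
So $(r,N)$ is admissible once $Nr^\gamma$ exceeds a constant. Thus $R_N\lesssim N^{-1/\gamma}$, and Theorem \ref{thm:main}(a) applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:log}]
(i) Let $3s\le\diam X$ and $m:=c(3s)^\gamma$. The graph $V_s$ is connected and has at most $1/m$ vertices. For any edge lengths, a spanning tree has length at most $\sum_vg(v)\le G/m$. For $t\le\Delta$, we cut a tour of this tree into arcs and so divide $V_s$ into at most $3G/(mt)$ sets of diameter less than $t$. Hence
\[
\Psi\le\int_0^{G/m}\min\Bigl\{\frac1m,\frac{3G}{mt}\Bigr\}\,\mathrm dt\le\frac{1+3\log(1/m)}m\,G.
\]
Lemma \ref{lem:discrete} gives $R_N\lesssim(\log N/N)^{1/\gamma}$ for $N\ge2$, and we apply Theorem \ref{thm:main}(a).

(ii) Place the middle-third Cantor set on the first coordinate axis. Let $X$ be its union with the closed balls that have the gaps as diameters; we call these balls \emph{beads}. The set $X$ is compact and connected. Every $x\in X$ either lies in a bead of diameter at least $r/10$ or is within $r/10$ of the Cantor set. In both cases $\mu(B(x,r))\simeq r^d$ for $r\le1$.

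Let $\chi$ be the Cantor function, extended by constants to $\R$, and put $\rho(x,y):=|\chi(x^1)-\chi(y^1)|$, where $x^1$ is the first coordinate. This pseudometric vanishes on each bead. The distance between two beads is at least the diameter of the smaller one. Therefore $\diam_\rho B(x,r)=0$ unless $x$ is within $2r$ of the axis, and
\[
\omega_r(\rho)\lesssim r^{d-1}\int_\R\bigl(\chi(s+r)-\chi(s-r)\bigr)\,\mathrm ds=2r^d.
\]
There are $2^{i-1}$ beads of diameter $3^{-i}$. The points at $\rho$-distance less than $2^{-i}$ from one of them lie over a single construction interval of length $3^{1-i}$, and have mass $\lesssim3^{-id}$. Given $n$, choose $i$ with $3^{id}\simeq n$ so that this mass is at most $1/(2n)$. Then
\[
e_n(\rho)\gtrsim2^{i-1}\cdot3^{-id}\cdot2^{-i}\gtrsim\frac1n.
\]
Condition \eqref{eq:A2} now forces $R_N^d\gtrsim(\log N)/N$, and Theorem \ref{thm:main}(b) completes the proof.
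\end{proof}

\begin{thebibliography}{99}

\bibitem{AkbasSra} E. Akbas and S. Sra, \emph{Boolean small-ball inequalities for discrepancy theory}, arXiv:2609.20785.

\bibitem{BordaGiannoni} B. Borda and F. Giannoni, \emph{Equidistribution of number theoretic point sets in the torus and the sphere in Wasserstein metric and $L^2$ discrepancy}, arXiv:2610.10881.

\bibitem{Bownik} M. Bownik, \emph{Selector form of Weaver's conjecture and frame sparsification}, arXiv:2405.18235.

\bibitem{BrownSteinerberger} L. Brown and S. Steinerberger, \emph{On the Wasserstein distance between classical sequences and the Lebesgue measure}, Trans. Amer. Math. Soc. \textbf{373} (2020); arXiv:1909.09046.

\bibitem{GiganteLeopardi} G. Gigante and P. Leopardi, \emph{Diameter bounded equal measure partitions of Ahlfors regular metric measure spaces}, Discrete Comput. Geom. \textbf{57} (2017).

\bibitem{Graham} C. Graham, \emph{Irregularity of distribution in Wasserstein distance}, J. Fourier Anal. Appl. \textbf{26} (2020); arXiv:1910.14181.

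\bibitem{Gwozdz} M. Gw\'o\'zd\'z, \emph{Uniform optimal-order Wasserstein quantisation}, arXiv:2603.29600.

\bibitem{HajlaszKoskela} P. Haj\l asz and P. Koskela, \emph{Sobolev met Poincar\'e}, Mem. Amer. Math. Soc. \textbf{145} (2000).

\bibitem{Halasz} G. Hal\'asz, \emph{On Roth's method in the theory of irregularities of point distributions}, in: Recent Progress in Analytic Number Theory, Vol.~2, Academic Press, 1981.

\bibitem{KRS} A. K\"aenm\"aki, T. Rajala and V. Suomala, \emph{Existence of doubling measures via generalised nested cubes}, Proc. Amer. Math. Soc. \textbf{140} (2012); arXiv:1011.0683.

\bibitem{KeithZhong} S. Keith and X. Zhong, \emph{The Poincar\'e inequality is an open ended condition}, Ann. of Math. \textbf{167} (2008).

\bibitem{Laczkovich} M. Laczkovich, \emph{Uniformly spread discrete sets in $\R^d$}, J. London Math. Soc. \textbf{46} (1992).

\bibitem{LuschgyPages} H. Luschgy and G. Pag\`es, \emph{Greedy vector quantization}, arXiv:1409.0732.

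\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava, \emph{Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem}, Ann. of Math. \textbf{182} (2015).

\bibitem{MettuPlaxton} R. R. Mettu and C. G. Plaxton, \emph{The online median problem}, SIAM J. Comput. \textbf{32} (2003).

\bibitem{NOU} S. Nitzan, A. Olevskii and A. Ulanovskii, \emph{Exponential frames on unbounded sets}, Proc. Amer. Math. Soc. \textbf{144} (2016).

\bibitem{Quattrocchi} F. Quattrocchi, \emph{Asymptotics for optimal empirical quantization of measures}, arXiv:2408.12924.

\bibitem{Schmidt} W. M. Schmidt, \emph{Irregularities of distribution VII}, Acta Arith. \textbf{21} (1972).

\bibitem{Steele} J. M. Steele, \emph{Cost of sequential connection for points in space}, Oper. Res. Lett. \textbf{8} (1989).

\bibitem{Steinerberger} S. Steinerberger, \emph{Some open problems}, \url{https://faculty.washington.edu/steinerb/openproblems.pdf}.

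\end{thebibliography}

\end{document}
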